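\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ihat}{\hat{I}^{\text{NIS}}_{\varphi_M}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Error Expansion for\\[1mm]
Nonparametric Importance Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 5mm

\noindent
\emph{Extended Abstract.}
Nonparametric importance sampling spends part of the sample on estimating the
optimal proposal and the rest on integration. The main theorem of Neddermeyer
(2009) gives the leading term of the mean square error when the integrand is
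non-negative and the proposal is a linear blend frequency polygon. We derive
this expansion, with its constants and in every dimension, from an algebraic
identity, a lower tail bound, and dominated convergence. The cubic remainder,
the inverse moments, and the bin-by-bin calculations of the earlier proof are
not needed. The hypotheses, however, require a correction. We show that the
printed assumptions are contradictory if the integrand is smooth on the whole
space, and that the expansion fails whenever they are met. Our version asks for
smoothness across the boundary of the support and replaces the condition that
links the truncation and regularization parameters. It applies, with the optimal
bin width, to examples with compact and with unbounded support.

\bigskip

\begin{center}
1. INTRODUCTION
\end{center}
Let $p$ be a probability density on $\R^d$, let $\varphi\ge0$, and suppose that
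\[
I_\varphi=\int\varphi(\x)p(\x)\,d\x\in(0,\infty)
\]
is to be computed. Importance sampling draws points from a proposal density and
averages the ratio of $\varphi p$ to that density. For the optimal proposal
$q=\varphi p/I_\varphi$ the ratio is constant and the variance is zero. Although
$q$ is unavailable, it can be estimated from a trial sample. If this is done
without a parametric model, one speaks of nonparametric importance sampling
(NIS).

Zhang (1996) used a kernel estimate and obtained a mean square error (MSE) of
order $N^{-(d+8)/(d+4)}$ from $N$ draws, essentially for integrands that are
strictly positive on a compact support. Neddermeyer (2009) replaced the kernel
estimate by the cheaper linear blend frequency polygon (LBFP). His Theorem~1
states the exact leading term of the MSE and is meant to cover unbounded
supports. A version for selected coordinates appears in Neddermeyer (2008).
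Among later contributions, Delyon and Portier (2021) study sequential kernel
proposals with a heavy-tailed component, and Aeckerle-Willems et al.\ (2026)
give non-asymptotic error bounds for estimated proposals. We know of no later
proof of the expansion itself.

The difficulty is that the estimated proposal $\hat q$ appears in the
denominator of the variance. Neddermeyer replaces it by its target, which leaves
a cubic remainder. He then splits the estimation error into three terms, one of
which requires fourth moments of the reciprocal normalizing constant. For these
moments and for the remainder he refers to lemmas and arguments of Zhang (1996).
The main term is assembled from means, variances, and covariances of bin
heights, and is worked out for $d=1$.

In this article the denominator is never expanded. An identity writes the
variance, up to a negligible square, as the integral of the squared error of the
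\emph{unnormalized} estimate times $1/\hat q$. Outside an exceptional event this
factor is bounded at each point, so its convergence in probability is enough.
The exceptional event is handled by a lower tail bound, and the pointwise result
is integrated by dominated convergence.

The conclusion we prove is exactly that of the original theorem. The hypotheses
differ, because the theorem is false as printed. We show that there is no case
in which its hypotheses and its conclusion both hold, so no valid case is lost
by the correction. All statements about Neddermeyer (2009) refer to the text
arXiv:0805.3591.

Section 2 gives the algorithm and the expansion. Section 3 examines the original
assumptions, and Section 4 verifies the new ones for two classes of problems.
The proofs are in the appendices.

\begin{center}
2. NONPARAMETRIC IMPORTANCE SAMPLING
\end{center}
The LBFP interpolates a histogram multilinearly between its bin mid-points
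(Scott 1992, chap.~4). We use the known fact that such an estimate can be
written with a kernel (compare Jones 1989). Divide the line into bins of width
$h$, let $t(y)$ be the mid-point of the bin containing $y$, and put
\[
\kappa(x,y)=\frac1h\Bigl(1-\frac{|x-t(y)|}{h}\Bigr)^{+},\qquad
K(\x,\y)=\prod_{i=1}^d\kappa(x_i,y_i).
\]
We write $KF(\x)=\int K(\x,\y)F(\y)\,d\y$. Then $K=K_1\cdots K_d$, where $K_i$
applies $\kappa$ in the $i$th coordinate. Two observations will be used.

\smallskip\noindent
(i) The kernel $K$ integrates to one in either argument, is at most $h^{-d}$,
and vanishes unless $\y$ lies in the cube $Q(\x)=\x+[-3h/2,3h/2]^d$. For
$F\in L^1$ we have $K_1\cdots K_iF\to F$ in $L^1$ as $h\to0$. Indeed, these
operators are contractions, and the claim is clear for continuous $F$ with
compact support.

\smallskip\noindent
(ii) Let $x$ lie the fraction $u=u(x)\in[0,1)$ of the way from one mid-point to
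the next. Then $\kappa(x,\cdot)$ is the mixture of the uniform densities on
these two bins with weights $1-u$ and $u$. It has mean $x$, variance
$2h^2\beta(u)$, and squared $L^2$ norm $\gamma(u)/h$, where
\[
\beta(u)=\frac{u(1-u)}2+\frac1{24},\qquad\gamma(u)=u^2+(1-u)^2 .
\]
The bin containing $x$ has weight at least $1/2$, so $\kappa(x,y)$ does not
increase as $y$ moves away from $x$.

\smallskip
The algorithm uses a trial density $q_0$, a trial sample size $M<N$, a positive
truncation level $c_M\to0$, and a floor $\delta_M>0$. Let $A_M=\{q\ge c_M\}$ and
$\varphi_M=\varphi\one_{A_M}$. We write $V_M$ for the volume of $A_M$ and
$\tau_M=\int_{\{q<c_M\}}q$ for the truncated mass.

\bigskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1 -- NIS with an LBFP proposal (Neddermeyer 2009)}

\noindent{\em Step 1: Trial stage}
\begin{itemize}
\item Draw $\tilde\x^1,\dots,\tilde\x^M$ independently from $q_0$. Compute the
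weights $\omega^j=(\varphi_Mp/q_0)(\tilde\x^j)$ and their mean
$\overline\omega_M$.
\item Form
\[
\hat f_M(\x)=\frac1M\sum_{j=1}^M\omega^jK(\x,\tilde\x^j),\qquad
\hat q_M=\frac{\hat f_M+\delta_M\one_{A_M}}{\overline\omega_M+V_M\delta_M}.
\]
\end{itemize}
{\em Step 2: Integration stage}
\begin{itemize}
\item Draw $\x^1,\dots,\x^{N-M}$ independently from $\hat q_M$.
\item Return $\Ihat=(N-M)^{-1}\sum_{i}(\varphi_Mp/\hat q_M)(\x^i)$.
\end{itemize}
\hrule
\bigskip

The original sets $\hat q_M$ to zero outside $A_M$. This can leave a total mass
below one, since $\hat f_M$ spills over the boundary. We keep the spilled part;
draws that fall there contribute zero. The alternative is the \emph{cut-off
version}, with proposal proportional to $\hat q_M\one_{A_M}$. Our results hold
for both.

Throughout, limits are taken as $N\to\infty$, and
\[
n=Mh^d,\qquad r=h^4+n^{-1}.
\]
Call $\x\in A_M$ \emph{regular} if $Q(\x)\subset A_M$ and
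$q(\x)/2\le q\le2q(\x)$ on $Q(\x)$, and let $R_M$ be the set of regular points.
Quotients with denominator $q$ or $q_0$ are taken to be zero where $q=0$.

\medskip\noindent
\textbf{Assumption 1} $q$ has two continuous derivatives on $\R^d$, and the
functions $F_i=(\partial_i^2q)^2/q$ and $w=q/q_0$ are integrable.

\noindent
\textbf{Assumption 2} $\int q^4/q_0^3<\infty$.

\noindent
\textbf{Assumption 3} $h\to0$, $n\to\infty$, and $V_M\delta_M=o(r^{1/2})$.

\noindent
\textbf{Assumption 4} For some fixed $k\ge1$,
\[
\int_{A_M}\frac{\delta_M^2}{q+\delta_M}
+\frac1{\delta_M}\int_{A_M\setminus R_M}q^2
+\frac1{\delta_M}\int_{A_M}\frac{q^2}{(nq_0)^k}=o(r).
\]

\noindent
\textbf{Assumption 5} $N\tau_M^2=o(r)$.

\medskip
Assumption 4 is a deterministic condition on the floor. Its first term keeps the
floor from distorting the proposal. The other two make the floor high enough
where $q\one_{A_M}$ changes abruptly and where trial points are scarce. Explicit
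choices of $c_M$ and $\delta_M$ are given in Section 4.

\begin{thm}\label{thm:main}
Let $\varphi\ge0$. Under Assumptions 1--5,
\begin{equation}\label{eq:main}
\E[\Ihat-I_\varphi]^2=\frac{I_\varphi^2}{N-M}
\Bigl\{h^4H_1+\frac{2^d}{3^dMh^d}H_2\Bigr\}(1+o(1)),
\end{equation}
where
\[
H_1=\frac{49}{2880}\sum_{i=1}^d\int\frac{(\partial_i^2q)^2}{q}
+\frac1{64}\sum_{i\ne j}\int\frac{\partial_i^2q\,\partial_j^2q}{q},\qquad
H_2=\int\frac q{q_0}.
\]
The expression in braces is minimized by
\[
h^*=\Bigl(\frac{d\,2^dH_2}{4\cdot3^dH_1}\Bigr)^{\frac1{d+4}}M^{-\frac1{d+4}}.
\]
\end{thm}
\noindent\emph{Proof.} Given in Appendix A.

\medskip\noindent
Substituting $h^*$ into (\ref{eq:main}) recovers the rate and the optimal
division of the sample.

\begin{cor}
If in addition $h=h^*$ and $M/N\to\lambda\in(0,1)$, then
\[
N^{\frac{d+8}{d+4}}\,\E[\Ihat-I_\varphi]^2\to
\frac{I_\varphi^2\bigl\{(d/4)^{\frac4{d+4}}+(d/4)^{-\frac d{d+4}}\bigr\}}
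{\lambda^{\frac4{d+4}}(1-\lambda)}
\bigl[H_1^d\,(2^d3^{-d}H_2)^4\bigr]^{\frac1{d+4}} .
\]
The limit is smallest for $\lambda=4/(d+8)$.
\end{cor}

\begin{center}
3. THE ORIGINAL ASSUMPTIONS
\end{center}
Neddermeyer (2009) assumes that $\varphi$ and $p$ have three continuous, square
integrable derivatives on the support of $q$, that $q$ is bounded, and that
$\int(\nabla^2q)^4q^{-3}<\infty$. His second assumption is our Assumption 2. In
the present notation his Assumptions 3, 4a, and 5a read
\begin{equation}\label{eq:old}
\begin{gathered}
h\to0,\quad n\to\infty,\quad V_M\delta_M=o(h^2),\quad
M^3(V_M\delta_M)^4\to\infty;\\
r=o(\delta_Mc_M^2),\quad r=o(c_M);\qquad M\tau_M^2=o(r).
\end{gathered}
\end{equation}

Our Assumption 1 needs one derivative fewer, and the only integrals it involves
are those in (\ref{eq:main}). It does require smoothness across the boundary of
the support, which the Taylor expansions of the original proof use implicitly.
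Assumption 3 is weaker than its counterpart. Assumption 5 is the same as 5a when
$N=O(M)$; some restriction on $N$ is unavoidable, because the bias
$I_\varphi\tau_M$ is not reduced by Step 2. Assumption 4 takes the place of 4a.
The next result shows why (\ref{eq:old}) cannot be retained.

\begin{prop}\label{prop:old}
Suppose that (\ref{eq:old}) holds.
\begin{itemize}
\item[(a)] If Assumption 2 holds and $q$ is positive and twice continuously
differentiable on some ball, then $(N-M)\E[\Ihat-I_\varphi]^2/r\to\infty$. Thus
(\ref{eq:main}) is false for any finite constants $H_1$ and $H_2$.
\item[(b)] The density $q$ cannot be continuously differentiable on $\R^d$ with
square integrable gradient.
\end{itemize}
\end{prop}
\noindent\emph{Proof.} Given in Appendix B.

\medskip
Suppose first that the original smoothness condition is read on all of $\R^d$.
Then $q\in L^2$, and
$(\int(\nabla^2q)^2)^2\le\int(\nabla^2q)^4q^{-3}\int q^3<\infty$, so
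$\nabla q\in L^2$ by Plancherel's theorem. By (b) the hypotheses contradict each
other. This proves the original theorem under that reading, but only vacuously.

If smoothness is required only on the support, the hypotheses can be met, and by
(a) the conclusion then fails. For instance, let $p=q_0$ be uniform on $[0,1]$,
and take
\[
\varphi(x)=1+x^2,\quad N=2M,\quad h=M^{-1/5},\quad\delta_M=h^3,\quad c_M=h^{1/4}.
\]
For large $M$ we have $V_M=1$, $\tau_M=0$, and $r=2h^4$, so all the original
assumptions hold. The failure can also be seen directly when $0$ is a bin edge.
The bin to its left is empty, so $\hat q_M\le0.8\,q$ on $[0,h/4]$ with
probability tending to one. The relative variance
$\int(\hat q_M-q)^2/\hat q_M$ of a single draw is then at least of order $h$,
where (\ref{eq:main}) claims $h^4$.

\begin{center}
4. APPLYING THE EXPANSION
\end{center}
We now select $c_M$ and $\delta_M$ in two situations. The dimension is
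arbitrary, and $h=h^*$ is allowed in both.

\medskip\noindent
\textbf{Example 1.} Let $q=\psi^4$, where $\psi$ has two continuous derivatives
and compact support, and let $q_0$ be bounded away from zero on that support.
Assumptions 1 and 2 hold, since
$F_i\le(12(\partial_i\psi)^2+4\psi\,\partial_i^2\psi)^2$. Take any $h\to0$ with
$n\to\infty$, and set
\[
c_M=1/N,\qquad\delta_M=r .
\]
Then $V_M\delta_M=O(r)$ and $N\tau_M^2=O(1/N)=o(r)$. Since $|\psi|$ is
Lipschitz, there is a constant $L$ such that all points with $q\ge Lr$ are
regular. With $k=3$, the sum in Assumption 4 is at most
\[
r\int_{\{q>0\}}\frac r{q+r}+L^2r\,\mathrm{vol}\{0<q<Lr\}+O(r^2),
\]
which is $o(r)$ by dominated convergence.

\medskip\noindent
\textbf{Example 2.} Let $q>0$ satisfy Assumption 1 and
$q(\x)=O(\exp(-|\x|^\alpha))$ for some $\alpha>0$. Let $|\nabla\log q|$ and
$1/q_0$ be bounded by polynomials. Finite normal mixtures with a Student $t$
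trial density are of this kind, and Assumption 2 clearly holds. Take $N=O(M)$
and $h$ proportional to $M^{-\theta}$ with $0<\theta<1/d$, so that $r$ is at
least of order $M^{d\theta-1}$. Set
\[
c_M=\delta_M=1/M .
\]
The set $A_M$ lies in a ball about the origin whose radius is a power of
$\log M$. Hence Assumption 3 holds, and for large $M$ all points with
$q\ge2c_M$ are regular. The first two terms in Assumption 4 add up to at most
$5V_M/M=o(r)$. The third is $O(Mn^{-k})$, which is $o(r)$ for large $k$.
Finally, $\tau_M\le c_M^{1-\varepsilon}\int q^\varepsilon$ gives Assumption 5
if we take $0<2\varepsilon<d\theta$.

\begin{center}
5. CONCLUDING REMARKS
\end{center}
The error expansion, the optimal bin width, and the optimal trial proportion of
Neddermeyer (2009) are valid for smooth integrands when truncation and floor are
chosen as in Assumptions 3--5. We do not claim that Assumption 4 is necessary.
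A jump at the boundary of the support can destroy the rate, as Section 3 shows.
The results of that paper on integrands of both signs and on self-normalized
sampling have not been examined here.

\begin{center}
APPENDIX A
\end{center}
Apart from textbook measure theory, we use one inequality (Maurer 2003). If $S$
is a sum of independent non-negative variables $Y_j$ and
$s=\sum_j\E Y_j^2<\infty$, then
\begin{equation}\label{eq:maurer}
\Prob(S\le\E S-t)\le\exp\{-t^2/(2s)\},\qquad t>0 .
\end{equation}
This is Chernoff's bound combined with $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

\medskip\noindent
{\bf Proof of Theorem \ref{thm:main}.}
We drop the index $M$, and $C$ denotes constants that do not depend on $N$ or
$\x$. Dividing $\varphi$ and $\delta$ by $I_\varphi$ affects neither the
proposal nor the assumptions, so let $I_\varphi=1$. Put
\[
q_A=q\one_A,\qquad m=\int q_A=1-\tau,\qquad g=\hat f+\delta\one_A,\qquad
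Z=\int g=\overline\omega+V\delta .
\]
Note that $1/M=o(r)$, and hence $\tau=o(r)$ by Assumption 5. The value
$\hat f(\x)$ has mean $Kq_A(\x)$ and is a sum of $M$ independent, identically
distributed terms $Y_j\ge0$ with
\begin{equation}\label{eq:s}
s(\x)=\sum_j\E Y_j^2=\frac1M\int K(\x,\y)^2\,\frac{q_A(\y)^2}{q_0(\y)}\,d\y
\le\frac1nK\Bigl(\frac{q_A^2}{q_0}\Bigr)(\x).
\end{equation}

\smallskip\noindent
\emph{1. An identity.}
Given the trial sample, each summand of $\Ihat$ has mean $m$ and variance
$\sigma^2=Z\int_Aq^2/g-m^2$. The MSE is therefore $\tau^2+\E\sigma^2/(N-M)$.
Multiplying out the square shows that
\begin{equation}\label{eq:id}
\sigma^2=\int\xi-(Z-m)^2,\qquad\xi=\frac Zg\,(g-q_A)^2,
\end{equation}
with $\xi=0$ where $g=0$. Since $\E\overline\omega=m$, Assumptions 2 and 3 give
\begin{equation}\label{eq:Z}
\E(Z-m)^2\le C/M+(V\delta)^2=o(r).
\end{equation}
It remains to evaluate $\int\E\xi$.

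\smallskip\noindent
\emph{2. The exceptional event.}
Let
\[
G_\x=\{Z\le2,\ g(\x)\ge q_A(\x)/4\},\qquad e(\x)=\E[\xi(\x)\one_{G_\x}].
\]
If $g\ge q_A/4$, then $\xi\le9Zg$. Otherwise $\x\in A$ and $\xi\le Zq^2/\delta$.
By the Cauchy--Schwarz inequality,
\[
0\le\int(\E\xi-e)\le9\,\E[Z^2\one_{\{Z>2\}}]
+\frac C\delta\int_Aq^2\,\Prob(g<q/4)^{1/2}.
\]
The first term is at most $36\,\E(Z-m)^2=o(r)$. In the second, we bound the
probability by one on $A\setminus R$. On $R$ we have $\E\hat f\ge q/2$, so
(\ref{eq:maurer}) gives
\[
q^2\,\Prob(g<q/4)^{1/2}\le q^2\exp\Bigl(-\frac{q^2}{64s}\Bigr)
\le Cq^2\Bigl(\frac s{q^2}\Bigr)^k
\le CK\Bigl(\frac{q_A^2}{(nq_0)^k}\Bigr).
\]
The last step uses (\ref{eq:s}), Jensen's inequality, and
$1/2\le q(\y)/q(\x)\le2$ on $Q(\x)$. As $K$ preserves integrals, Assumption 4
yields $\int\E\xi=\int e+o(r)$.

\smallskip\noindent
\emph{3. A fixed point $\x$.}
Let $q(\x)>0$, and let $\x$ be a Lebesgue point of the integrable functions
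$q^2/q_0$ and $q^4/q_0^3$. Almost every point of $\{q>0\}$ qualifies. For large
$N$ the point is regular. Also $\delta=o(r^{1/2})$, because $V$ stays away from
zero. Write $u_i=u(x_i)$. The density $K(\x,\cdot)$ has independent coordinates,
so Taylor's formula, (ii), and (\ref{eq:s}) give, at $\x$,
\[
\E g-q=h^2\sum_i\beta(u_i)\,\partial_i^2q+o(r^{1/2}),\qquad
s=\frac{q^2}{nq_0}\prod_i\gamma(u_i)+o(n^{-1}).
\]
Since $\mathrm{Var}\,g=s-(Kq)^2/M$, we obtain $\E(g-q)^2/q=a+o(r)$, where
\[
a=\frac{h^4}q\Bigl(\sum_i\beta(u_i)\,\partial_i^2q\Bigr)^2
+\frac wn\prod_i\gamma(u_i).
\]
The fourth central moment of $g$ is at most
\[
3s^2+16\sum_j\E Y_j^4\le3s^2+16n^{-3}K(q^4/q_0^3)=O(n^{-2}),
\]
so $\E(g-q)^4=O(r^2)$. The factor $W=(Z/g)\one_{G_\x}$ is bounded by $8/q(\x)$
and tends to $1/q(\x)$ in probability, hence in $L^2$. Applying the
Cauchy--Schwarz inequality to $\E[(g-q)^2(W-1/q)]$, we conclude that
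\begin{equation}\label{eq:point}
e(\x)=a(\x)+o(r).
\end{equation}

\smallskip\noindent
\emph{4. Domination.}
We first bound $\eta=(\sqrt{Kq}-\sqrt q\,)^2$. In one variable, the monotonicity
in (ii) gives
\[
\kappa(x,y)\,|q(y)-q(x)-q'(x)(y-x)|
\le\frac{3h}2\Bigl|\int_x^y\kappa(x,v)\,|q''(v)|\,dv\Bigr| .
\]
Integrate in $y$ over the support of $\kappa(x,\cdot)$, which has length at most
$2h$. The linear term has mean zero, so
$|K_iq-q|\le3h^2K_i|\partial_i^2q|$. On a line in direction $i$, the zeros of
$q$ with $\partial_i^2q\ne0$ are isolated, so $|\partial_i^2q|=\sqrt{qF_i}$
almost everywhere. Let $T_i=K_1\cdots K_i$, with $T_0$ the identity. By the
Cauchy--Schwarz inequality,
\[
|T_iq-T_{i-1}q|\le3h^2\,T_i|\partial_i^2q|\le3h^2\sqrt{T_iq}\,\sqrt{T_iF_i}.
\]
Thus $|\sqrt{T_iq}-\sqrt{T_{i-1}q}\,|\le3h^2\sqrt{T_iF_i}$, and summing over $i$
gives
\begin{equation}\label{eq:eta}
\eta\le9dh^4\sum_iT_iF_i .
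\end{equation}

For $\x\in R$ we have $g\ge(q+\delta)/5$ on $G_\x$, as well as
$s\le2q\,Kw/n$ and $(Kq-q)^2\le6q\eta$. Hence
\[
e\le\frac{10\,\E(g-q)^2}{q+\delta}
\le C\Bigl(\frac{Kw}n+\eta+\frac{\delta^2}{q+\delta}\Bigr)\qquad\text{on }R .
\]
Outside $R$ we use $\xi\le18g$ on $G_\x$ and $Kq\le2\eta+2q$ to get
\[
e\le18(Kq+\delta\one_A)\le36\eta+36(q+\delta\one_A)
\qquad\text{on }\R^d\setminus R .
\]
In both bounds the last term has integral $o(r)$ over the set concerned. This
follows from Assumption 4, $\tau=o(r)$, and
$q+\delta\le2q^2/\delta+2\delta^2/(q+\delta)$. By (i), $Kw\to w$ and
$T_iF_i\to F_i$ in $L^1$. With the fixed integrable function
$\Phi=w+\sum_iF_i$, which also satisfies $a\le Cr\Phi$, we therefore have
\begin{equation}\label{eq:dom}
|e-a|/r\le C\Phi+\rho_N,\qquad\rho_N\ge0,\quad\int\rho_N\to0 .
\end{equation}

\smallskip\noindent
\emph{5. Integration.}
The function $\min(|e-a|/r,C\Phi)$ tends to zero almost everywhere, by
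(\ref{eq:point}) and because $\Phi=0$ where $q=0$. Dominated convergence and
(\ref{eq:dom}) give $\int e=\int a+o(r)$; this use of a convergent envelope is
as in Pratt (1960).

For bounded measurable $b$ on $[0,1)^d$ and $F\in L^1$ we have
$\int b(u_1,\dots,u_d)F(\x)\,d\x\to\int b\int F$. This is Fej\'er's lemma. It
follows from Riemann sums for continuous $F$ with compact support, and by
density in general. Since
\[
\int_0^1\beta=\frac18,\qquad\int_0^1\beta^2=\frac{49}{2880},\qquad
\int_0^1\gamma=\frac23,
\]
we find $\int a=h^4H_1+(2/3)^dH_2/n+o(r)$. By (\ref{eq:id}), (\ref{eq:Z}),
part 2, and Assumption 5, the same expansion holds for $N-M$ times the MSE.

Clearly $H_2>0$. Moreover
$H_1=\frac1{720}\sum_i\int F_i+\frac1{64}\int(\nabla^2q)^2/q>0$, because a
density cannot be affine on all lines parallel to an axis. The error $o(r)$ is
thus a relative error $o(1)$, which proves (\ref{eq:main}). Differentiating the
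expression in braces gives $h^*$. \qed

\medskip\noindent
{\bf The cut-off version.}
Replace $g$ by $g\one_A$ and $Z$ by $\int_Ag$. The values of $g$ on $A$ are
unchanged, and outside $A$ only an upper bound on $\E g$ was used. So it
suffices to check (\ref{eq:Z}). Now $Z-V\delta$ is an average of independent
variables lying between $0$ and $\omega^j$, whence $\mathrm{Var}\,Z\le C/M$.
Furthermore
\begin{equation}\label{eq:leak}
\E Z=m+V\delta-\ell,\qquad\ell=\int_{\R^d\setminus A}Kq_A ,
\end{equation}
and $\ell\le2\tau+2\int\eta=O(r)$ by (\ref{eq:eta}). This gives (\ref{eq:Z}).

\begin{center}
APPENDIX B
\end{center}
\noindent
{\bf Proof of Proposition \ref{prop:old}.}
We keep the notation of Appendix A. As $V$ stays away from zero,
(\ref{eq:old}) gives $\delta=o(h^2)$ and $r=o(h^2c^2)$. Since $h^4\le r$ and
$1/M=o(r)$, it follows that
\begin{equation}\label{eq:cons}
h=o(c),\qquad r=o(h^2c^2),\qquad\tau=o(r)=o(c^4).
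\end{equation}
In either part, fix a ball $U$ on which $q$ is bounded away from zero. Then
$U\subset A$ for large $N$.

(a) After shrinking $U$ we may assume that $\E g=q+O(h^2)$ uniformly on $U$. We
first bound the spilled mass $\ell$ of (\ref{eq:leak}) from below. For small
$\z\ne0$, the ball $U$ contains a cylinder of height $|\z|$ in direction $\z$
with a base of fixed size (an interval if $d=1$). Its translates by multiples of
$\z$ are disjoint. Since $V<\infty$, for almost every $\y$ in the cylinder the
sequence $\y,\y+\z,\y+2\z,\dots$ leaves $A$. Taking the last point before the
first exit shows that
\[
\mathrm{vol}\{\y\in A:\y+\z\notin A\}\ge|\z|/C .
\]
Now $q\ge c$ on $A$, and $K(\y+\z,\y)\ge(4h)^{-d}$ for $|\z|\le h/4$.
Integrating over these $\z$ gives $\ell\ge ch/C$.

By the Cauchy--Schwarz inequality,
$\sigma^2=\int(q_A-m\hat q)^2/\hat q\ge(\int|q_A-m\hat q|)^2$. Therefore
\[
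\int|q_A\,\E Z-m\,\E g|\le\E[Z\sigma]\le C(\E\sigma^2)^{1/2}.
\]
For Algorithm 1, the complement of $A$ contributes $m\ell$ to the left side. For
the cut-off version, the integrand equals $|\ell q+O(h^2)|$ on $U$, by
(\ref{eq:leak}). In both cases (\ref{eq:cons}) gives
$\E\sigma^2\ge c^2h^2/C$ for large $N$, and hence $\E\sigma^2/r\to\infty$.

(b) Suppose that $q$ is continuously differentiable with $\nabla q\in L^2$. On
almost every line through $U$ parallel to the first axis, $q$ is integrable and
so takes all values in $(0,c)$. Along such a line,
\[
\int\sqrt q\,|\partial_1q|\,\one_{\{q<c\}}\,dx_1\ge\int_0^c\sqrt t\,dt
=\tfrac23c^{3/2}.
\]
Integrating over these lines and applying the Cauchy--Schwarz inequality gives
$c^3\le C\tau\int(\partial_1q)^2$. This contradicts (\ref{eq:cons}). \qed

\begin{center}
REFERENCES
\end{center}
\begin{description}

\item Aeckerle-Willems, C., Klebanov, I., and Weissmann, S. (2026), ``Error
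Bounds for Importance Sampling with Estimated Proposal Distributions,''
arXiv:2605.19989.

\item Delyon, B., and Portier, F. (2021), ``Safe Adaptive Importance Sampling: A
Mixture Approach,'' in {\it Annals of Statistics}, 49, 885--917.

\item Jones, M. C. (1989), ``Discretized and Interpolated Kernel Density
Estimates,'' in {\it Journal of the American Statistical Association}, 84,
733--741.

\item Maurer, A. (2003), ``A Bound on the Deviation Probability for Sums of
Non-Negative Random Variables,'' in {\it Journal of Inequalities in Pure and
Applied Mathematics}, 4(1), Article 15.

\item Neddermeyer, J. C. (2008), ``Nonparametric Partial Importance Sampling for
Financial Derivative Pricing,'' arXiv:0806.0539.

\item --- (2009), ``Computationally Efficient Nonparametric Importance
Sampling,'' in {\it Journal of the American Statistical Association}, 104,
788--802; arXiv:0805.3591.

\item Pratt, J. W. (1960), ``On Interchanging Limits and Integrals,'' in {\it
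Annals of Mathematical Statistics}, 31, 74--77.

\item Scott, D. W. (1992), {\it Multivariate Density Estimation}, New York:
Wiley.

\item Zhang, P. (1996), ``Nonparametric Importance Sampling,'' in {\it Journal
of the American Statistical Association}, 91, 1245--1253.

\end{description}

\end{document}
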